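# A Worst-Case Limit on Learning about Many Options at Once by Bootstrapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intra-option methods use each transition to update every option consistent with it, whereas semi-Markov (SMDP) methods execute options one at a time. We show that the saving can be negligible even when the options overlap heavily. For every ε ∈ (0, 1] there are constants c, C > 0 with the following property. Whenever 2 ≤ A ≤ n and C log n ≤ ℓ ≤ cn, there is a deterministic environment with at most n states and A actions per state, and a library of at least 2^{cℓ} options lasting at most ℓ steps, in which T ≤ cnAℓ steps of experience teach at most (1 + ε)T/ℓ options. Executing the options in turn teaches ⌊T/ℓ⌋. The bound holds for tabular learners that start from zero, back up along the option's own transitions, and store at most cnA transitions at a time. It allows any behavior, any step sizes, the usual eligibility traces, and unlimited replay. Its range is optimal up to the constant, because nAℓ steps suffice to learn the models of the whole library. We also give an upper bound of the same order, with an added diameter term, for stochastic environments and non-Markov options, using a behavior policy that depends on the environment but not on the options.

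## 1 Introduction

An agent has one stream of experience and many courses of action that it would like to understand. A standard response in reinforcement learning is to learn about all of them in parallel, off-policy (e.g., Precup, Sutton and Singh, 2000; Sutton et al., 2011). For options this was proposed by Sutton, Precup and Singh (1998). Their *intra-option* methods update the value or model of every option that agrees with the action just taken. They sketched a convergence proof, found that the methods outperformed SMDP methods in a gridworld, and suggested extensions to eligibility traces and non-Markov options. Later work has supplied average-reward versions (Wan, Naik and Sutton, 2021), finite-sample rates (Saha et al., 2026), and regret bounds for learning with options (Fruit and Lazaric, 2017).

Here we ask how much the parallel updates are guaranteed to save. They obviously save nothing if the options use disjoint transitions. But a deterministic environment with n states and A actions has room for only nA/ℓ disjoint options of duration ℓ, and nA steps reveal everything about it. One might therefore expect sharing to pay off after about nA steps.

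We show that it can take on the order of ℓ times longer. A backup passes information from the end of a transition to its beginning, so each option needs its transitions in a particular order. We construct exponentially many options whose orders are almost entirely incompatible. Until a constant fraction of nAℓ steps has passed, no bootstrapping learner with limited memory learns more than (1 + ε)/ℓ of them per step. After nAℓ steps, the simplest intra-option method can have learned them all.

The slowness of one-step backups on a single task is well known (Koenig and Simmons, 1996; Bloch, 2011), and Zhang et al. (2021) bound the time needed to teach one policy to a Q-learner. The closest earlier work concerns shortest paths. Eppstein (2023) studied sequences of edges that contain every simple path from a source as a subsequence. For V vertices and E edges he proved a worst-case length of Ω(EV/log V), and Ω(EV) when E ≥ V^{1+δ} for fixed δ > 0. Hu and Kozma (2024) found the exact leading constant for complete graphs. In these bounds the sequence does not know which path it will be tested on. In ours the learner knows the library, chooses which options to serve, and may replay a constant fraction of the environment for free. We still determine the number of options it can serve to within a factor 1 + ε.

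Sections 2 and 3 fix notation and define the class of learners. The new results are in Sections 4–7. Section 4 constructs the library, Section 5 proves the lower bound, and Section 6 draws its consequences. Section 7 gives the upper bound for a single trajectory in a stochastic environment.

## 2 Environments and Options

An environment is a finite Markov decision process with transition probabilities $p^a_{ss'}$ and discount rate γ. We write N for its number of state–action pairs. Its *diameter* D is the largest, over pairs of states, of the least expected number of steps needed to go from the first to the second. In a deterministic environment we identify a state–action pair with the *transition* it produces. Logarithms are to base 2.

A Markov option o has an input set, a policy, and a termination condition β. Its model at s has two parts. The reward part $r^o_s$ is the expected discounted reward until termination. The state part $p^o_{sx}$ is the expectation of $\gamma^{\text{duration}}$ times the indicator of terminating in x.

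Our lower bound uses options of a simple form. The environment is deterministic, and the reward is 1 on entering a goal state G and 0 otherwise. A *path option* is given by distinct states $s_0,s_1,\dots,s_\ell=G$ joined by transitions $e_1,\dots,e_\ell$. It is available at $s_0,\dots,s_{\ell-1}$, follows the path, and terminates at G. We call $s_0$ its *start state*. A *fragment* of the option is a nonempty run of consecutive transitions of its path.

Path options are deterministic and Markov, so the convergence theorem of Sutton et al. (1998) applies to them. The primitive actions may be added as further options without affecting anything below. At the start state, $r^o_{s_0}=\gamma^{\ell-1}$ and $p^o_{s_0G}=\gamma^\ell$, and the optimal option value is at least $\gamma^{\ell-1}$. If ℓ ≥ 2 and γ ≥ 1 − 1/ℓ, an estimate of zero for any of these is wrong by at least 1/4.

## 3 SMDP and Intra-Option Learning Methods

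An SMDP method runs an option to termination and records the outcome. If the agent may be placed in any state, T steps give the exact models of ⌊T/ℓ⌋ path options of duration at most ℓ at their start states. This is our baseline.

One-step intra-option model learning responds to a transition from s to s′ with reward r by updating every consistent option:

$$
\begin{aligned}
\hat r^o_s &\leftarrow (1-\alpha)\hat r^o_s+\alpha\big[r+\gamma(1-\beta(s'))\hat r^o_{s'}\big],\\
\hat p^o_{sx} &\leftarrow (1-\alpha)\hat p^o_{sx}+\alpha\gamma\big[(1-\beta(s'))\hat p^o_{s'x}+\beta(s')\delta_{s'x}\big].
\end{aligned}\tag{1}
$$

Intra-option Q-learning similarly moves Q(s, o) toward

$$r+\gamma(1-\beta(s'))Q(s',o)+\gamma\beta(s')\max_{o'}Q(s',o').$$

We want a bound that also covers improvements of these rules, so we allow much more. At each step t = 1, 2, … the learner observes one transition. It may be any transition in the environment, chosen with full knowledge of the environment and the options. The learner has a *memory* $M_t$ of at most b transitions. Initially $M_0=\emptyset$, and $M_t$ consists of some of the transitions in $M_{t-1}$ and possibly the one just observed.

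A *bootstrapping learner* keeps a table of estimates for each state–option pair, all initially zero. After step t it makes any finite number of backups. A backup of (s, o) uses fragments of o that begin at s and lie in $M_t$. It may assign any new estimates to (s, o), subject to one rule:

> If none of these fragments ends in termination, all their rewards are zero, and the estimates for o are zero at all their states, including s, then the new estimates are zero.

The one-step rules above are of this kind with b = 1, whatever their step sizes. Replay from a buffer of b transitions is included, under any rule for choosing what to keep and what to replay. For options lasting at most ℓ steps, SMDP methods and multi-step returns are included with b = ℓ. So are eligibility traces that are cleared when the agent deviates from the option or is relocated. These include tree backup (Precup et al., 2000) and Retrace (Munos et al., 2016) for deterministic targets. A state with a nonzero trace is then joined to the present by a fragment lying among the last ℓ transitions.

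What these methods have in common is a constraint on order. Say that a path option is *k-assembled* by time T if there are times $t_1,\dots,t_\ell\le T$, with $e_i\in M_{t_i}$, such that the sequence $t_1,\dots,t_\ell$ can be cut into at most k monotone runs. Each run may be nonincreasing or nondecreasing.

**Lemma 1 (Backups respect order)** *If a bootstrapping learner has a nonzero estimate for a path option at its start state after T steps, then the option is 1-assembled by time T.*

**Proof:** We show by induction over backups that, if an estimate for $(s_{i-1},o)$ first becomes nonzero after step t, then there are times $t\ge t_i\ge\dots\ge t_\ell$ with $e_u\in M_{t_u}$ for i ≤ u ≤ ℓ. Only $e_\ell$ has a nonzero reward or ends in termination. The rule therefore gives a fragment $e_i,\dots,e_r$ in $M_t$ such that either r = ℓ or an estimate for $(s_r,o)$ is already nonzero. Put $t_i=\dots=t_r=t$. If r < ℓ, take the remaining times from the induction hypothesis. ⋄

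Larger k covers further methods. For example, a learner might cut each option at k − 1 subgoals, learn a model of each piece by bootstrapping, and compose the models.

## 4 A Library of Incompatible Options

We need an environment with many long simple paths, in which a random path seldom follows a prescribed sequence of small sets. Expander graphs have the second property. We obtain the first by taking the *arcs* of an expander as the states.

Fix η ∈ (0, 1/10] and define λ by

$$(2\lambda)^{\eta/3}=2^{-10}.\tag{2}$$

Write ‖·‖ for the spectral norm, and J for the stochastic matrix with all entries equal, of whatever size is needed.

For every perfect square v there is a symmetric v × v matrix of nonnegative integers with row sums 8 which, divided by 8, is within $5\sqrt2/8<1$ of J in spectral norm (Gabber and Galil, 1981; Hoory, Linial and Wigderson, 2006, Theorem 8.2). Choose an integer q with $(5\sqrt2/8)^q\le\lambda$ and put $d_0=8^q$. Note that $d_0\ge1/\lambda$.

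Let d be any positive multiple of $d_0$. Raising the matrix to the power q and multiplying by $d/d_0$ gives a symmetric integer matrix dB, where B is stochastic and ‖B − J‖ ≤ λ. Let H be the directed multigraph with dB(u, u′) arcs from u to u′. It is strongly connected, and each vertex has d incoming and d outgoing arcs.

The *core environment* has the $n_0=vd$ arcs of H as its states. In state x there are d actions, leading to the d arcs that begin where x ends. A transition is thus a pair of consecutive arcs, and there are $N_0=vd^2$ of them. Any state may serve as G.

The *backward walk* starts at $x_0=G$ and chooses $x_i$ uniformly among the d predecessors of $x_{i-1}$. Let $y_i$ be the transition from $x_i$ to $x_{i-1}$. If $x_0,\dots,x_\ell$ are distinct, we call the walk a *route* of length ℓ. Read in reverse, a route is a path option with start state $x_\ell$.

**Lemma 2 (Routes are plentiful)** *If $1\le\ell<n_0$, the backward walk of length ℓ is a route with probability at least $4^{-\ell}$.*

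**Proof:** Reverse every arc of H. A route is then a sequence of ℓ + 1 distinct consecutive arcs beginning with G. Call the vertex from which G leaves the root, and fix a spanning tree directed toward the root.

Order the outgoing arcs at each vertex, putting G first at the root and the tree arc last at every other vertex. Start at the root and always leave by the first unused arc. For any such orders, this walk uses every arc exactly once (van Aardenne-Ehrenfest and de Bruijn, 1951). Its first ℓ + 1 arcs form a route.

Now order the d − 1 unconstrained arcs at each vertex uniformly and independently. Suppose a given route leaves a vertex j times, not counting G. The order at that vertex agrees with the route with probability at most 1/((d − 1)⋯(d − j)) if j < d, and at most 1/(d − 1)! if j = d. Both are at most $((d-1)!)^{-j/d}$. Since $d^{1/d}\le e^{1/e}<4/e$,

$$(d-1)!\ \ge\ (d/e)^d/d\ \ge\ (d/4)^d .$$

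Multiplying over vertices, each route is produced with probability at most $(4/d)^\ell$. So there are at least $(d/4)^\ell$ routes, and the backward walk gives each of them probability $d^{-\ell}$. ⋄

The next lemma adapts the standard bound for walks on expanders (Ajtai, Komlós and Szemerédi, 1987; Hoory et al., 2006).

**Lemma 3 (Small sets are hard to follow)** *Let $F_1,\dots,F_\ell$ be sets of at most $\lambda N_0$ transitions each. For every I ⊆ {1, …, ℓ}, the backward walk satisfies*

$$\Pr\{y_i\in F_i\text{ for all }i\in I\}\ \le\ \sqrt{N_0}\,(2\lambda)^{|I|/3-1}.$$

**Proof:** The $y_i$ form a Markov chain with a doubly stochastic transition matrix P. Each transition y is a two-arc walk in H, and so has a first and a last vertex. To go from $y_i=y$ to $y_{i+3}=y'$, the walk must choose an arc from the last vertex of y′ to the first vertex of y, and then the two arcs of y′. Hence

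$$P^3(y,y')=B(\mathrm{first}(y),\mathrm{last}(y'))/d^2 .$$

Let U(y, u) be 1/d if first(y) = u and 0 otherwise, and define V likewise using last vertices. Each vertex is the first vertex of d² transitions and the last vertex of d² transitions, so U and V have orthonormal columns. Also $P^3=UBV^\top$ and $UJV^\top=J$. Therefore

$$\|P^3-J\|\le\lambda.\tag{3}$$

For g ≥ 3 we have $P^g-J=P^{g-3}(P^3-J)$, so $\|P^g-J\|\le\lambda$ too. Let $\Pi_i$ be the coordinate projection onto $F_i$. Then

$$\|\Pi_iP^g\Pi_{i'}\|\le\lambda+\sqrt{|F_i||F_{i'}|}\,/N_0\le2\lambda .$$

The lemma is trivial if I is empty. Otherwise take every third element of I, obtaining positions $i_1<\dots<i_r$ with r ≥ |I|/3 and gaps of at least 3. If μ is the distribution of $y_{i_1}$, the probability in question is at most

$$\mu^\top\Pi_{i_1}P^{i_2-i_1}\Pi_{i_2}\cdots\Pi_{i_r}\mathbf 1\ \le\ \|\mu\|_2\,(2\lambda)^{r-1}\sqrt{N_0}.$$

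Finally, $\|\mu\|_2\le1$ and 2λ < 1. ⋄

We will divide time into windows and label each position of a route with the window in which its transition is used. Call a sequence of ℓ positive integers an *admissible labeling* if, for some k ∈ {1, …, ℓ}, its entries are at most ⌊ℓ/k⌋ and it can be cut into at most k monotone runs.

There are at most $8^\ell$ admissible labelings. To see this, fix k and pad with empty runs until there are exactly k. The labeling is determined by the direction of each run and the multiplicity of each label in each run. The multiplicities are k⌊ℓ/k⌋ ≤ ℓ nonnegative integers with sum ℓ, so they can be chosen in at most $\binom{2\ell-1}{\ell}\le4^\ell/2$ ways. Multiplying by $2^k$ and summing over k gives the bound.

**Lemma 4 (Incompatibility)** *Suppose $\ell<n_0$ and $2^\ell\ge\sqrt{N_0}/(2\lambda)$. There are $2^\ell$ distinct routes of length ℓ with the following property. Take any j ≥ 1 of them and give each an admissible labeling. If every label is attached to at most $\lambda N_0$ distinct transitions, then more than (1 − η)jℓ distinct pairs (label, transition) occur.*

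**Proof:** Draw $2^\ell$ routes independently and uniformly. A uniform route is a backward walk conditioned on being a route. By Lemmas 2 and 3 and the hypothesis on ℓ, it satisfies

$$\Pr\{y_i\in F_i\text{ for all }i\in I\}\le 8^\ell(2\lambda)^{|I|/3}\tag{4}$$

whenever every $F_i$ has size at most $\lambda N_0$.

List any j labeled routes in the order in which they were drawn. Call a position a *repeat* if its pair (label, transition) occurs on an earlier route of the list. The transitions within a route are distinct, so the number of distinct pairs is jℓ minus the number of repeats. A violation of the property therefore has at least ηjℓ repeats.

Fix the j indices, their labelings, and sets of positions $I_1,\dots,I_j$ of total size at least ηjℓ. The number of such choices is at most

$$2^{\ell j}\cdot8^{\ell j}\cdot2^{\ell j}=2^{5\ell j}.$$

Reveal the routes in order. Given the first r − 1, let $F_i$ be the set of transitions that occur on them with the label assigned to position i of route r. If some $F_i$ has more than $\lambda N_0$ elements, this choice cannot give a violation. Otherwise, by (4), all the positions in $I_r$ are repeats with conditional probability at most $8^\ell(2\lambda)^{|I_r|/3}$. By (2), the probability of a violation with all the chosen positions repeats is at most

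$$8^{\ell j}(2\lambda)^{\eta j\ell/3}=2^{-7\ell j}.$$

The probability of any violation is thus at most $\sum_{j\ge1}4^{-\ell j}\le1/3$. Fix a draw with none.

Its routes are distinct. Two equal routes, both labeled 1 throughout, would be a violation, because $\ell<n_0=N_0/d\le\lambda N_0$. ⋄

## 5 The Lower Bound

Lemma 4 says that a transition held in memory during one window is rarely useful to two of the options that are eventually learned. We now turn this into a bound on experience, for any number of actions. Charging a computation with limited memory window by window is a device due to Hong and Kung (1981).

**Theorem 1 (Limit on shared learning)** *For every ε ∈ (0, 1] there are constants c, C > 0 such that the following holds for all integers n, A, ℓ with 2 ≤ A ≤ n and C log n ≤ ℓ ≤ cn. There is a deterministic environment with at most n states, at most A actions per state and diameter at most C log n, together with a library of at least $2^{c\ell}$ path options of duration at most ℓ, such that for every sequence of experience and every memory of size b ≤ cnA:*

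*(a) If 1 ≤ k ≤ cℓ and T ≤ cnAℓ/k, then at most (1 + ε)T/ℓ options of the library are k-assembled by time T.*

*(b) If T ≤ cnAℓ, then after T steps a bootstrapping learner has nonzero start-state estimates for at most (1 + ε)T/ℓ options of the library.*

**Proof:** We will take C ≥ 1/c, so that k = 1 is allowed in (a). Then (b) follows from (a) and Lemma 1. Set η = ε/10, and let λ and $d_0$ be as in Section 4.

*The core environment.* Take a core environment and the library of Lemma 4, with routes of length $\ell_0$. Let $w=\lfloor\lambda N_0/2\rfloor$. Since $N_0\ge d^2\ge\lambda^{-2}$, we have $w\ge\lambda N_0/4$. Suppose that j ≥ 1 options are k-assembled by time $T_0$, where

$$b\le\eta w,\qquad k\le\ell_0,\qquad T_0\le w\lfloor\ell_0/k\rfloor.\tag{5}$$

Cut the $T_0$ steps into consecutive windows of w steps, the last possibly shorter. There are at most $\lfloor\ell_0/k\rfloor$ windows. Label each position of each of the j options with the window containing its time $t_i$. These labelings are admissible.

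A transition that is in memory during a window was either there when the window began or was observed during it. So each label is attached to at most $b+w\le\lambda N_0$ distinct transitions. The memory starts empty, so the total number of distinct pairs (label, transition) is at most

$$T_0+b(\lceil T_0/w\rceil-1)\le(1+\eta)T_0 .$$

Lemma 4 now gives

$$j\le\frac{1+\eta}{1-\eta}\cdot\frac{T_0}{\ell_0}.\tag{6}$$

*Many actions.* Suppose $A\ge d_0$. Use the core environment with $d=d_0\lfloor A/d_0\rfloor$ and with v the largest square not exceeding n/d. Then $n/4\le n_0\le n$ and $N_0\ge nA/8$. Apply (6) with $\ell_0=\ell$ and $T_0=T$. The factor (1 + η)/(1 − η) is at most 1 + ε.

*Few actions.* Suppose $A<d_0$. Write $d_0=2^h$ and let L = ⌈h/η⌉. Begin with the core environment in which $d=d_0$ and v is the largest square not exceeding n/(d²(L + 1)).

Make each core state the root of a binary tree of depth h, with one leaf for each of its d actions. From each leaf lay a private corridor of L transitions to the core state that this action reached. The new environment has at most two actions per state and at most $n_0d(L+1)\le n$ states. Its goal is the core state G.

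Put $\ell_0=\lfloor\ell/(h+L)\rfloor$. Each core route of length $\ell_0$ becomes a path option of duration $(h+L)\ell_0\le\ell$. Provided ℓ ≥ (h + L)/η, we have

$$L\ell_0\ge(1-\eta)^2\ell.\tag{7}$$

Number the transitions of every corridor 1, …, L. The transitions with a given number correspond one-to-one to the core transitions. Some number is observed on only $T_0\le T/L$ of the first T steps. Keep just those steps, and at each of them keep just the transitions in memory that have this number.

Between two kept steps, this part of the memory can only shrink. We therefore obtain a valid experience of $T_0$ steps in the core environment, with memory size at most b. Replacing each time $t_i$ by the number of kept steps up to $t_i$ preserves monotone runs. Hence every k-assembled option gives a k-assembled core option. By (6) and (7),

$$j\le\frac{1+\eta}{(1-\eta)^3}\cdot\frac T\ell\le(1+\varepsilon)\frac T\ell .$$

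*The constants.* It remains to check the conditions used above. Let $c_1=1/(4d_0(L+1))$ and $c=\eta\lambda c_1^2/8$. The hypothesis ℓ ≤ cn forces n ≥ 1/c, so v ≥ 1 in the second case. For large C we have ℓ ≥ (h + L)/η, and in both cases

$$n_0\ge c_1n,\qquad c_1nA\le N_0\le n^2,\qquad c_1\ell\le\ell_0\le\ell .$$

These give $\ell_0<n_0$ and a library of size $2^{\ell_0}\ge2^{c\ell}$. They also give (5), using $w\ge\lambda N_0/4$ and $\lfloor\ell_0/k\rfloor\ge\ell_0/(2k)$. The remaining hypothesis of Lemma 4 holds for large C, because $\ell_0\ge c_1C\log n$ and $\sqrt{N_0}\le n$.

Finally, (3) gives $\|P^{3g}-J\|\le\lambda^g$, so every entry of $P^{3g}$ is positive once $\lambda^g<1/N_0$. The core environment therefore has diameter O(log n). The trees and corridors multiply this by a factor depending only on ε. ⋄

## 6 Consequences of the Lower Bound

The rate in Theorem 1 cannot be improved beyond the factor 1 + ε and rounding, since the SMDP method learns ⌊T/ℓ⌋ options.

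The range of T is also the right one. In any deterministic environment, let a *sweep* observe each transition once, and apply (1) with α = 1. By induction, after i sweeps the model of every path option is exact at all states within i steps of its end. Thus ℓ sweeps, or at most nAℓ steps, learn every path option of duration at most ℓ, with b = 1.

The best achievable learning curve in our example consequently has two parts. Up to time cnAℓ it stays within a factor 1 + ε of the line T/ℓ, and reaches at most 2cnA options. By time nAℓ it has reached the whole library, which is exponentially large in n when ℓ is proportional to n. Traces and replay do not change the first part. Since ℓ ≤ cnA/2, the theorem allows traces together with a replay buffer of cnA/2 transitions.

Suppose instead that a given set of m options from the library must all be learned. A bootstrapping learner needs at least

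$$\min\{m\ell/(1+\varepsilon),\ cnA\ell\}$$

steps, while ℓ·min{m, nA} steps suffice to learn their models. So for *every* set of at most cnA options from the library, executing each option once is optimal among these learners to within 1 + ε.

Subgoals help by a factor proportional to their number. Cut each option into at most k pieces of length at most ⌈ℓ/k⌉. Then ⌈ℓ/k⌉ sweeps k-assemble every option, which matches Theorem 1(a) up to a constant factor.

A learner that stores the whole one-step model needs only nA real steps, and the theorem does not bound its experience. It does bound its planning. If planning backups draw on a working memory of at most cnA transitions, then the theorem applies with T counting the transitions fetched from the model.

A special case gives a direct comparison with Eppstein (2023). Take A = 2, ℓ = ⌊cn⌋, b = k = 1 and n large, and reverse every transition. A sequence of edges that contains every simple path from G must 1-assemble the whole library, so it has length Ω(n²). The graph has at most 2n edges. This removes the logarithm from his bound for graphs with O(n) edges.

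## 7 Learning along a Single Trajectory

Sweeps assume that the agent can be placed anywhere, and our analysis of them assumed determinism. We now show that about Nℓ steps remain enough without either assumption, apart from a term in the diameter.

For stochastic or non-Markov options, consider the following method, which we call *resumed execution*. For each option, keep one suspended execution. It consists of a current state, the option's internal memory, the discounted reward and duration so far, and the next action, already drawn from the option's policy. Whenever the agent takes that action in that state, advance the execution using the observed reward and next state. When it terminates, record the outcome and begin another from the option's start state.

One real transition advances all the executions that are waiting for it. The method assembles each option in forward order, so Theorem 1(a) applies to it with k = 1.

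Building trajectories out of separately observed transitions is an established idea (Fonteneau et al., 2013; Mandel et al., 2016). Our behavior policy comes from the logarithmic design criterion of Kiefer and Wolfowitz (1960), a form of which Li et al. (2024) use for exploration. Combining these with a formula for return times gives a bound with no mixing time in it.

**Theorem 2 (One behavior for all options)** *Every finite environment with N state–action pairs and diameter D < ∞ has a stationary behavior policy, depending only on its transition probabilities, with the following properties from any initial state.*

*(a) Take any option, possibly stochastic or non-Markov, whose expected duration from a state $s_0$ is at most ℓ. Resumed execution produces independent outcomes, each distributed as a real execution from $s_0$. Each takes at most N(ℓ + 2D) steps in expectation.*

*(b) Suppose the environment is deterministic. For each path option of duration at most ℓ, rule (1) with α = 1 makes the model at its start state exact, permanently, within 2N(ℓ + 2D) steps in expectation.*

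**Proof:** Let $\mathcal F$ be the set of probability distributions g on state–action pairs that satisfy

$$\sum_ag(s',a)=\sum_{s,a}g(s,a)p^a_{ss'}\qquad\text{for all }s'.$$

This set is compact and convex. Since D is finite, the uniformly random policy is irreducible, and its stationary distribution is a strictly positive member of $\mathcal F$. Let f maximize $\sum_{s,a}\log f(s,a)$ over $\mathcal F$. Then f is strictly positive, and differentiating in the direction g − f gives

$$\sum_{s,a}g(s,a)/f(s,a)\le N\qquad\text{for all }g\in\mathcal F.\tag{8}$$

The behavior policy chooses a in s with probability proportional to f(s, a). The resulting chain on state–action pairs is irreducible and has stationary distribution f. By the formula of Kac (1947), the expected return time to (s, a) is 1/f(s, a).

Let W(s, a) be the expected number of steps, starting in s, up to and including the first one that takes a in s. A return to (s, a) consists of a return to s followed by such a wait. Thus

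$$W(s,a)\le1/f(s,a).\tag{9}$$

Now consider any way of acting from a fixed state that stops after at most τ steps in expectation. Let ν(s, a) be the expected number of times it takes a in s. Extend it by a fastest return to its initial state, which adds at most D expected steps. The extended trajectory enters every state as often as it leaves it. Its expected counts, once normalized, therefore belong to $\mathcal F$. They are at least ν, so (8) gives

$$\sum_{s,a}\nu(s,a)/f(s,a)\le N(\tau+D).\tag{10}$$

For (a), whether a step advances an execution is settled before the step's outcome is seen. By the strong Markov property, each outcome supplied is a fresh draw from the environment. This gives the claims about distribution and independence.

After each advance, the agent is in the execution's current state. So if the agent starts in the same state as the execution, the expected time to finish is $\sum\nu(s,a)W(s,a)$, where ν gives the option's expected counts. If the agent starts elsewhere, imagine first resuming a fastest policy from there to $s_0$. When that finishes the agent is in $s_0$, so its first visit to $s_0$ comes no later. The two stages together have expected duration at most D + ℓ. By (9) and (10), the expected time is at most N(ℓ + 2D).

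For (b), we may take the duration to be exactly ℓ. Let the path have states $s_0,\dots,s_\ell$ and transitions $e_1,\dots,e_\ell$. It suffices to observe $e_\ell,e_{\ell-1},\dots,e_1$ in this order. Each observation makes one more estimate exact, and later updates leave it exact.

By the argument just given, the agent reaches $s_\ell$ within 2ND expected steps. An agent in $s_i$ is placed as if it had just taken $e_i$. It therefore next takes $e_i$ after $1/f(e_i)$ expected steps, and then gets back to $s_{i-1}$ within a further $1/f(e_i)$. Summing over i = ℓ, …, 1 and using (10), the expected total is at most

$$2ND+2\sum_i1/f(e_i)\ \le\ 2ND+2N(\ell+D).\qquad\diamond$$

In the environment of Theorem 1 we have D ≤ ℓ and N ≤ nA. By Theorem 2(b) and Markov's inequality, a single trajectory of 12nAℓ steps then teaches the one-step method at least half the library in expectation. In the core environment f is uniform, so the behavior is simply to act at random. There, the best choice of experience, with traces and a buffer of the allowed size, can reach half the library sooner than random behavior by at most a constant factor.

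## 8 Closing

An action can be consistent with very many options and still be useful to essentially one. For tabular bootstrapping with memory for a small constant fraction of the transitions, the worst-case advantage of intra-option over SMDP learning begins only when the number of options is of the order of the number of state–action pairs. Eligibility traces and replay within that memory do not change this order, and cutting options into k pieces divides it by about k.

The lower bound is asymptotic, and our constant c is exponentially small in 1/ε. It concerns the propagation of information by backups, so it does not cover learners that generalize across states or compute an option's model by other means. It is also consistent with the gains observed in the rooms example, which has a different geometry and in which shared experience also averages out noise. Two questions remain open here: whether the same incompatibility can occur in a gridworld, and how the break-even point changes when noise requires many executions of each option.
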